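# Finite-Time Distributed Solution of Linear Systems on Known Planar Networks: Worst-Case Bounds Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the worst-case number of iterations in which a planar network can solve its own generalised diagonally dominant linear system exactly. Arithmetic is exact, and each link carries a bounded number of reals per iteration. A node's computation per iteration and its data storage are proportional to its degree. The nodes follow read-only programs prepared in advance from the graph. For an acyclic graph, the diameter $d$ is known to be the answer. For planar graphs with $n$ nodes, we show that the answer is $d+\min\{d^2,n^{2/3}\}$. The upper bound is attained by a deterministic elimination algorithm. The lower bound holds for symmetric diagonally dominant matrices, even with unlimited local computation and storage. The result extends to bounded-degree graphs in every proper minor-closed class of unbounded treewidth. For general bounded-degree graphs, order $n^{2/3}/\log n$ iterations can be necessary even when the diameter is $O(\log n)$.

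## I. Introduction

In sensor networks, networked control and state estimation, a sparse linear system is often held by the network that it describes. Each node knows one equation, wants one unknown and talks only to its neighbours. The main cost of a solver is then its number of iterations.

Cai, Zhang and Fu [1] posed this problem under three constraints, on local communication, computation and storage. They observed that a graph of diameter $d$ needs at least $d$ iterations. For generalised diagonally dominant systems, they gave a message-passing solver which attains this bound on acyclic graphs. On loopy graphs, it is only guaranteed to converge in the limit. This leaves a basic question: how many iterations does an exact solution take when there are loops?

In this paper, we answer the question for planar graphs of known topology, in exact arithmetic and under the same three constraints. The worst-case number of iterations is
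$$d+\min\{d^2,\ n^{2/3}\},\tag{1}$$
up to a factor polylogarithmic in the number $n$ of nodes. Thus loops can square the number of iterations. On the other hand, the excess over $d$ need never grow much beyond $n^{2/3}$, even if nodes of bounded degree store only a constant number of reals. For bounded-degree graphs in a proper minor-closed class, we obtain a dichotomy. If the class has bounded treewidth, the diameter bound is nearly attainable. Otherwise the worst case is again (1).

Related work on message passing concerns asymptotic convergence and its rate [2], [3]. The finite-time solver of [4] extrapolates from a stored history of iterates, whose length grows with the network. With messages of logarithmically many bits, Laplacian systems can be solved to accuracy $\varepsilon$ in $n^{o(1)}(\sqrt n+d)\log(1/\varepsilon)$ rounds [5], and in $n^{o(1)}d\log(1/\varepsilon)$ rounds on planar graphs [6]. The accompanying lower bounds do not exceed $\sqrt n+d$. Our lower bound shows that exact solution is polynomially harder than these bounds suggest. To our knowledge, neither side of (1) was known.

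Our algorithm builds on nested dissection [7], [8], which runs in $O(\sqrt n)$ steps on a square mesh [9]. A general planar network offers no such regular hardware. We cut it into well-connected pieces, as in [10], and carry out the large dense eliminations on grid minors inside these pieces. We avoid storing the factors by recomputing them, as in [11]. The lower bound uses the moving-cut simulation of [12], [13] and the model of real-valued communication of Abelson [14] and Luo and Tsitsiklis [15]. The quadratic bound of [15] for an entry of the inverse of a sum of matrices assumes a restricted class of protocols, so we prove the version needed here.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Let $G$ be a connected graph with node set $V$, $n\ge2$ nodes and diameter $d$. Denote the neighbours of node $i$ by $\mathcal N_i$. A system $Ax=b$ is *on* $G$ if $a_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. Node $i$ is given $b_i$, $a_{ii}$, and $a_{ij},a_{ji}$ for $j\in\mathcal N_i$. It must find $x_i^\star$, where $x^\star=A^{-1}b$.

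In each iteration, the nodes exchange messages and then compute. We use the constraints of [1], with the message size made explicit.

- **C1:** In an iteration, a node sends each neighbour at most $B$ real numbers, where $B$ is a fixed constant.
- **C2:** Node $i$ performs $O(|\mathcal N_i|)$ operations per iteration.
- **C3:** Node $i$ stores $O(|\mathcal N_i|)$ numbers at any time.

An operation is an exact addition, subtraction, multiplication, division or comparison of reals. On graphs of bounded degree, C3 already bounds the message size. By [1, Lemma 1], at least $d$ iterations are needed on every graph.

The program of a node may depend on $G$, but not on $A$ or $b$. It is prepared once, like the symbolic analysis of a sparse direct solver. Neither this preparation nor the read-only program is counted in C2 and C3. The notation $\tilde O$ hides powers of $\log n$.

### B. Generalised Diagonal Dominance and Sweeps

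The matrix $A$ is *generalised diagonally dominant* if there are $\omega_i>0$ with
$$|a_{ii}|\omega_i>\sum_{j\ne i}|a_{ij}|\omega_j\quad\text{for all } i.$$
Principal submatrices inherit this property, so all principal minors of $A$ are nonzero. The same then holds for the principal minors of their Schur complements.

Let $M$ be an $f\times f$ matrix, with its indices split into $K$ and $J$. Suppose that all principal minors of $M_{KK}$ are nonzero. To *sweep* $K$ is to replace $M$ by
$$\begin{pmatrix}M_{KK}^{-1}&M_{KK}^{-1}M_{KJ}\\-M_{JK}M_{KK}^{-1}&M_{JJ}-M_{JK}M_{KK}^{-1}M_{KJ}\end{pmatrix}.\tag{2}$$
We call this a sweep of order $f$. Sweeping disjoint sets in succession is the same as sweeping their union [16]. If the right-hand side is appended as an extra column, together with a zero row, one sweep eliminates any chosen unknowns or solves the system.

### C. Separators and Routing

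Fix a graph $H$ and an integer $\Delta$. Call $G$ *admissible* if it has no $H$ minor and its degrees are at most $\Delta$. Implied constants may depend on $H$ and $\Delta$. We identify a node set $C$ with its induced subgraph, and write $\tau(C)$ for its treewidth plus one. We use the following published facts for admissible graphs.

- **P1** [17]: Given nonnegative weights on $C$, one can remove at most $\tau(C)$ nodes so that every remaining component carries at most half of the total weight.
- **P2** [18]: $C$ has a square grid minor of side $\Omega(\tau(C))$. Hence $\tau(C)=O(\sqrt{|C|})$. This needs no degree bound.
- **P3** [19, Lemma 12 and Theorem 19]: $G$ has bounded layered treewidth. Hence $\tau(V)=O(d)$.
- **P4** [20]: Suppose that packets have prescribed paths of length at most $D$, with at most $c$ paths on each edge. They can be delivered in $O(c+D)$ steps, with one packet per edge per step and queues of constant size at intermediate nodes.
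- **P5** [21]: Suppose that every $X\subset C$ with $|X|\le|C|/2$ has at least $\phi|X|$ edges to $C\setminus X$. Then any family of pairs in $C$, in which each node occurs $O(1)$ times, can be joined by paths in $C$ with $c,D=O(\phi^{-1}\log n)$.

A *transfer* is a movement of numbers in which each node is the origin and the destination of $O(1)$ numbers. By P4, a transfer of $m$ numbers inside a connected set of diameter $D$ takes $O(m+D)$ iterations under C1–C3.

## III. Exact Distributed Solver for Linear Systems

The solver uses partitions $\mathcal P_0,\ldots,\mathcal P_L$ of $V$, each refining the previous one. Here $\mathcal P_0=\{V\}$, and $\mathcal P_L$ consists of singletons. The *children* of $C\in\mathcal P_l$ are the parts of $\mathcal P_{l+1}$ inside $C$.

Let $\delta(C)$ be the set of edges leaving $C$, and let $\partial C$ be the set of their ends in $C$. The *condensed system* of $C$ is obtained from $A_{CC}x_C=b_C$ by eliminating the unknowns outside $\partial C$.

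The *front* of $C$ is the union of the sets $\partial D$ over its children $D$. Its size is at most
$$f_C=\sum_{D\text{ child of }C}|\delta(D)|.$$
The *front system* consists of the condensed systems of the children, placed block-diagonally, together with the entries of $A$ on edges between different children. It is held in a *workspace* of $O(f_C^2)$ registers spread over the network. A singleton keeps its own data. A part with only one child does nothing.

**Algorithm 1 (Exact Distributed Solver)**

- **Preparation:** From $G$ alone, choose the partitions, the workspaces and the routing schedules.
- **Main loop:** For $j=0,\ldots,L-1$:
  1. Each node $i$ takes $b_i-\sum_v a_{iv}x_v^\star$ as its right-hand side for this pass. The sum is over its neighbours in other parts of $\mathcal P_j$.
  2. For $l=L-1,\ldots,j+1$, each $C\in\mathcal P_l$ with several children gathers its front system and sweeps the unknowns outside $\partial C$. The children's workspaces are released.
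  3. Each $C\in\mathcal P_j$ with several children gathers its front system, sweeps all its unknowns and sends each value to its node.

The work done for one partition in step 2 or step 3 is called a *stage*.

**Lemma 1.** Algorithm 1 computes $x^\star$ for every generalised diagonally dominant system on $G$, using $O(L^2)$ stages.

*Proof.* The nodes of $D\setminus\partial D$ have no neighbours outside $D$. Hence the front system of $C$ is the result of eliminating, from $A_{CC}x_C=b_C$, all unknowns outside the front. All sweeps are therefore defined, and step 2 produces the condensed systems.

Assume that, before pass $j$, $x^\star$ is known at both ends of every edge between different parts of $\mathcal P_j$. This is vacuous for $j=0$. After step 1, the system of each $C\in\mathcal P_j$ has the solution $x_C^\star$. Step 3 gives its values on the front, which establishes the assumption for $j+1$. For $j=L$, the assumption says that all of $x^\star$ is known. ∎

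We now state the two main results. They are proved in the next two sections.

**Theorem 1.** Let $G$ be planar or admissible. With programs prepared from $G$, every generalised diagonally dominant system on $G$ can be solved exactly and deterministically, under C1–C3, in
$$\tilde O\big(d+\min\{d^2,n^{2/3}\}\big)$$
iterations. If $G$ is admissible and $\tau=\tau(V)$, then $\tilde O(\tau(\tau+d))$ iterations also suffice.

**Theorem 2.** For every even $w\ge4$, there is a planar graph $G_w$ of maximum degree 4, with $\Theta(w^3)$ nodes and diameter $O(w)$, and a node $v$ with the following property.

Let $b$ be the unit vector at $v$. Let $\mathcal U$ be a nonempty set of nonsingular matrices, open in the space of symmetric matrices on $G_w$. Consider an algorithm satisfying C1, with any finite amount of computation, storage and coin tossing. Suppose that, for every $A\in\mathcal U$, it gives node $v$ the value $x_v^\star$ after $k$ iterations with positive probability. Then
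$$k\ge \frac{w^2}{16B}.$$

There is also a graph $G_w'$ of bounded degree, with $\Theta(w^3)$ nodes and diameter $O(\log w)$, for which the same assumptions give $k=\Omega(w^2/\log w)$.

For example, $\mathcal U$ may consist of strictly diagonally dominant matrices with positive diagonal and negative entries on the edges.

**Corollary 1.** Let $1\le d<n$. Over connected planar graphs with at most $n$ nodes and diameter at most $d$, the worst-case number of iterations for exact solution of generalised diagonally dominant systems is given by (1), up to a power of $\log n$.

The same holds for the graphs of degree at most a fixed $\Delta\ge4$ in any proper minor-closed class of unbounded treewidth. If the class has bounded treewidth, each such connected graph of diameter $d$ needs between $d$ and $\tilde O(d)$ iterations.

*Proof.* The upper bounds are Theorem 1. A path gives the lower bound $d$. Theorem 2, with $w$ a small multiple of $\min\{d,n^{1/3}\}$, gives the other term. A proper minor-closed class of unbounded treewidth contains all grids by P2, and hence all planar graphs. ∎

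## IV. Analysis of the Solver

Throughout this section, $G$ is admissible and all procedures satisfy C1–C3. The arguments are unchanged if each node carries two unknowns, since front systems still have order $O(f_C)$. The Appendix uses this to treat planar graphs of arbitrary degree.

### A. Dense Computation on a Sparse Network

The first lemma uses classical systolic elimination; see [22].

**Lemma 2.** Let $C$ be connected, and let $\sum_i f_i^2=O(|C|)$. Sweeps of orders $f_1,f_2,\ldots$ can be performed simultaneously in $C$ in $O(\max_i f_i^2)$ iterations, once their entries are placed at prescribed nodes, $O(1)$ per node.

*Proof.* On an $f\times f$ mesh, sweep one index at a time, and let cell $(i,j)$ make its update for index $k$ at time $3k+|i-k|+|j-k|$. The pivot spreads from $(k,k)$ along row $k$ and column $k$. The values needed from that row and column then spread perpendicularly and arrive on time. The update times of each cell strictly increase with $k$. Thus a sweep takes $O(f)$ steps, with $O(1)$ registers per cell.

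A walk around a spanning tree turns $C$ into a linear array. Give each position $O(1)$ consecutive cells, and lay out each mesh row by row on its own segment. One step of the $i$-th mesh then takes $O(f_i)$ iterations. ∎

Large fronts need two-dimensional hardware. A grid minor provides it, but its links may have very unequal lengths. The next lemma shows that only their average matters. Related latency-hiding results, in a different model, appear in [23].

**Lemma 3.** For every node set $C$, there is a $q=\Omega(\tau(C))$ such that $C$ can perform a matrix sum, product or sweep of order $q$ in $\tilde O(|C|/q)$ iterations, once the entries are placed at prescribed nodes, $O(1)$ per node.

*Proof.* By P2, $C$ has a brick wall as a minor, with $q=\Omega(\tau(C))$ rows and columns. We take $q$ to be a power of two. The case $q=1$ is trivial, so assume $q\ge2$. A wall has maximum degree three, so $C$ contains a subdivision of it. This gives $q$ disjoint row paths, $q$ disjoint column paths, and nodes $v_{ij}$ lying in the natural order on row $i$ and column $j$. We call these nodes *cells*.

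*Step 1: Selecting cells.* Let $\ell_{ij}$ be one plus the lengths of the row segment from $v_{ij}$ to $v_{i,j+1}$ and the column segment from $v_{ij}$ to $v_{i+1,j}$. Absent segments count as zero. With $\lambda=3|C|/q^2$, we have $\sum\ell_{ij}\le\lambda q^2$.

Call a cell *good* if $\ell$ has average at most $16\lambda$ on every dyadic interval containing it, both in its row and in its column. The maximal violating row intervals are disjoint, so they cover at most $q^2/16$ cells. The same holds for columns. Hence at most $q^2/8$ cells are bad.

Call a dyadic square *active* if at least half of the cells are good in it and in each dyadic square containing it. The maximal dyadic squares that are more than half bad are disjoint, so they cover at most $q^2/4$ cells. Thus at least three quarters of the cells are active. Active cells are good.

Consider a transfer between good cells of a dyadic square of side $s$. Route each number along the row of its origin and then the column of its destination. The paths have length at most $32\lambda s$, and each edge carries $O(s)$ numbers. By P4, such transfers take $O(\lambda s)$ iterations, simultaneously in all dyadic squares of side $s$.

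*Step 2: Products.* Let $Q$ be a dyadic square of side $a$ in which at least three quarters of the cells are active. Suppose that $a\times a$ matrices $X,Y$ are stored on its good cells, $O(1)$ entries per cell.

Let $g$ be the least power of two with $g\ge1+\log_2q$, and put $\kappa(s)=\max\{1,s/g\}$. Each active square $I\times J\subseteq Q$ of side $s$ gets a buffer for a *panel* $(X_{IK},Y_{KJ})$, where $K$ is a set of $\kappa(s)$ indices.

This buffer needs $2s\kappa(s)$ registers on at least $s^2/2$ good cells. Spreading all buffers evenly would give each cell a fractional load of at most
$$\sum_s\frac{4\kappa(s)}s\le4\sum_s\Big(\frac1s+\frac1g\Big)\le12,$$
where $s$ runs over the powers of two up to $q$. By integrality of bipartite flows, there is an actual assignment with at most 12 buffer registers per cell.

The square $Q$ loads and processes its $a/\kappa(a)$ panels in turn. A square of side $s>1$ processes a panel by splitting $K$ into one or two sets of size $\kappa(s/2)$. For each set in turn, it copies the corresponding panels to its active quadrants, which process them in parallel. An active cell $(i,j)$ processes a panel by adding $X_{ik}Y_{kj}$ to an accumulator.

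There are $O(ag/s)$ rounds of copying at side $s$, each taking $O(\lambda s)$ iterations. So after $O(\lambda a\log^2q)$ iterations, every active cell $(i,j)$ holds $(XY)_{ij}$.

Random cyclic shifts of the row and column indices put any given entry of $XY$ on an active cell with probability at least $3/4$. By a union bound, some fixed list of $O(\log q)$ pairs of shifts covers all entries. A complete product therefore takes $O(\lambda a\log^3q)$ iterations. A sum needs only $O(1)$ transfers.

*Step 3: Sweeps.* By averaging, choose squares $Q_0\supset Q_1\supset\cdots$, starting with the whole array, each a quadrant of the previous one, and each with at least three quarters of its cells active.

For a sweep of order $a>1$ in the square $Q_i$ of side $a$, store the matrix and $O(1)$ temporary matrices on the active cells of $Q_i\setminus Q_{i+1}$. There are at least $a^2/2$ of these. Split the indices into two halves, and sweep the required indices of each half in turn. By (2), each half needs $O(1)$ products and sums, and one inverse of order at most $a/2$. The inverse is a sweep in $Q_{i+1}$. The time thus satisfies
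$$t(a)\le2t(a/2)+O(\lambda a\log^3q),$$
which gives $t(q)=O(\lambda q\log^4q)=\tilde O(|C|/q)$.

The levels of the recursion store their matrices on disjoint sets, and only one product runs at a time. Hence C3 holds. ∎

### B. Recursive Bisection

The next lemma halves a set and its boundary together, in the manner of the two-colour bisectors of [24].

**Lemma 4.** Any node set $P$ can be bisected recursively into singletons, in $\lceil\log_2|P|\rceil$ levels, so that:

1. the bisection of a part $C$ cuts $O(\tau(C)\log n)$ edges;
2. on every level, $\sum_C f_C^2=O(|P|+|\delta(P)|^2)$.

*Proof.* Order the nodes of $C$ as follows. List first a separator from P1, for unit weights. Then list the components one after another, each ordered recursively. A prefix of this order has at most $\Delta$ times the total size of one nested sequence of separators as its number of edges to the rest of $C$. Component sizes halve along such a sequence. So this number is $O(\tau(C)\log n)$, and by P2 it is also $O(\sqrt{|C|})$.

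Close the order into a circle, and consider arcs of $\lfloor|C|/2\rfloor$ nodes. Up to a factor of two, the same bounds hold for the number of edges from an arc to the rest of $C$.

The number of edges of $\delta(C)$ incident to an arc changes by at most $\Delta$ when the arc moves one place. Its average is within $\Delta/2$ of $|\delta(C)|/2$. Hence some arc receives $|\delta(C)|/2+O(1)$ of these edges. Bisect $C$ along this arc. Both children then satisfy
$$|\delta(D)|\le|\delta(C)|/2+O(\sqrt{|C|}).$$

On level $i$, there are at most $2^i$ parts, each with at most $m_i=\lceil|P|/2^i\rceil$ nodes. Since $m_{i-1}\le2m_i$ and $\sqrt2/2<1$, induction gives
$$|\delta(C)|,\ f_C\le2^{-i}|\delta(P)|+O(\sqrt{m_i}).$$
Squaring and summing proves the second claim. ∎

### C. The Bound in Terms of Treewidth

**Lemma 5.** With $\tau=\tau(V)$, Algorithm 1 can be run in $\tilde O(\tau(\tau+d))$ iterations.

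*Proof.* Call a connected set *big* if it has more than $\tau^2$ nodes, and *small* otherwise. If $V$ is small, Lemmas 2 and 4 and P4 give the result directly. Assume that $V$ is big.

*Partitions.* We maintain $|\delta(C)|\le4\Delta\tau$ for every big part $C$. Apply P1 twice to find a set $Z$ of at most $2\tau$ nodes such that each component of $C\setminus Z$ has at most half of the nodes of $C$ and at most half of the edges of $\delta(C)$. The children of $C$ are these components and the single nodes of $Z$. At most $2\Delta\tau$ edges meet $Z$. Hence the invariant is preserved, and $f_C=O(\tau)$.

After each such level, insert $\lceil\log_2n\rceil$ levels in which the new small components are bisected by Lemma 4, while the big ones stay unchanged. This gives $L=O(\log^2n)$.

Every big part has diameter $O(\tau d)$. This is clear for $V$. In any other big part $C$, each node reaches $\partial C$ within $d$ steps inside $C$. So $C$ is covered by $O(\tau)$ balls of radius $d$, and a shortest path in $C$ has at most $2d+1$ nodes in each ball.

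*Workspaces.* In each big part $C$, choose a connected *pool* of $\tau^2$ nodes. The pool holds the workspace of $C$.

A small child $D$ with $|D|\ge|\delta(D)|^2$ holds the workspaces for its own bisection. By Lemma 4, these need $O(|D|)$ registers per level. All other small children use the pool of $C$. On each level, together they need
$$O\Big(\sum_D|\delta(D)|^2\Big)=O(f_C^2)=O(\tau^2)$$
registers.

At any time, a node serves at most the pool of one big part, the pool of one of its big children, and one small child. Only two consecutive levels of a bisection are stored at once. Thus C3 holds.

*Time.* A stage needs a constant number of transfers of $O(\tau^2)$ numbers inside each big part, or of $O(|D|)$ numbers inside each small child $D$ that holds its own workspaces. These take $O(\tau^2+\tau d)$ iterations, in parallel over disjoint sets. The sweeps take $O(\tau^2)$ iterations by Lemma 2. Lemma 1 completes the proof. ∎

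### D. The Bound in Terms of Size

**Lemma 6.** Algorithm 1 can be run in $\tilde O(n^{2/3}+d)$ iterations.

*Proof.* Put $R=(n\log_2n)^{2/3}$.

*Pieces.* Start with the single piece $V$. Whenever a piece $P$ can be split into two connected sets $X$ and $P\setminus X$, joined by fewer than $\min\{|X|,|P\setminus X|\}/R$ edges, split it.

Charge $1/R$ to each node on the smaller side. A node is charged at most $\log_2n$ times. Hence the number of edges between the final pieces is at most
$$\frac{n\log_2n}{R}=\sqrt R.\tag{3}$$
Every split cuts at least one edge. So if any split occurs, all pieces have more than $R$ nodes. In either case, every final piece satisfies $|\delta(P)|^2\le|P|$.

We claim that each final piece $P$ satisfies P5 with $\phi=1/R$. By summing over components, it suffices to consider a connected $X\subset P$ with $|X|\le|P|/2$. For each component $Y$ of $P\setminus X$, the set $P\setminus Y$ is connected, and all edges from $Y$ to $P\setminus Y$ end in $X$.

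- If some $Y$ has more than $|P|/2$ nodes, it has at least $|P\setminus Y|/R\ge|X|/R$ such edges.
- Otherwise each $Y$ has at least $|Y|/R$ such edges, and their total is at least $|X|/R$.

This proves the claim. By P4 and P5, any transfer inside the pieces takes $O(R\log n)$ iterations.

Let $\mathcal P_1$ consist of the pieces, and bisect each piece by Lemma 4. Then $L=O(\log n)$. The workspaces on each level fit inside their piece, with $O(1)$ registers per node.

*The top stage.* If there are several pieces, (3) gives $f_V\le2\sqrt R$. Gather the front system on a connected set of $\lceil R\rceil$ nodes and apply Lemma 2. This stage takes $O(R+d)$ iterations.

*Small fronts.* Consider any other stage, inside a piece $P$. Gathering the front systems and returning the results are transfers in $P$. All fronts with $f_C\le2\sqrt R$ are swept together by Lemma 2, in $O(R)$ iterations.

*Large fronts.* Now let $f_C>2\sqrt R$. The number $f_C$ counts the ends, in $C$, of edges that leave a child of $C$. By (3), at most $\sqrt R$ of these belong to edges between pieces. Each of the others was cut in the bisection of some part $W$ with $C\subseteq W\subseteq P$. There are at most $L$ such parts, so one of them accounts for at least $f_C/(2L)$ ends. Assign $C$ to this part $W$.

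A cut edge has only two ends. By Lemma 4, the fronts assigned to $W$ in this stage therefore satisfy
$$\sum_{C\text{ assigned to }W}f_C=O(L\,\tau(W)\log n)=O(q_W\log^2n),\tag{4}$$
where $q_W$ is given by Lemma 3 for $W$. If any front is assigned to $W$, then (4) forces $q_W=\Omega(\sqrt R/\log^2n)$. An operation of order $q_W$ in $W$ thus takes
$$\tilde O(n/q_W)=\tilde O(n/\sqrt R)=\tilde O(R)$$
iterations.

Regard the front systems assigned to $W$ as one block-diagonal matrix, and sweep it in groups of at most $q_W$ indices. By (2) and (4), this needs $O(\log^6n)$ sums, products and sweeps of order $q_W$. For each operation, one transfer in $P$ brings the operands from the workspaces to $W$, and another returns the result. Entries between different fronts remain zero and are not stored in the workspaces.

Parts $W$ on the same level are disjoint and work in parallel. The $O(\log n)$ levels take turns. So the stage takes $\tilde O(R)$ iterations, and Lemma 1 completes the proof. ∎

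We can now prove Theorem 1.

*Proof of Theorem 1.* For admissible $G$, Lemma 5 and P3 give the bounds $\tilde O(\tau(\tau+d))$ and $\tilde O(d^2)$. Lemma 6 gives $\tilde O(n^{2/3}+d)$. Choose the better preparation. For planar $G$ of arbitrary degree, apply this result to the system constructed in Lemma 9 in the Appendix. ∎

## V. Analysis of the Lower Bound

### A. Two Parties

Write $\mathbb S_w$ for the space of real symmetric $w\times w$ matrices, with $w$ even. Alice holds $\theta$ and Bob holds $\eta$, each ranging over a nonempty open subset of a Euclidean space.

A *smooth protocol* is a sequence of real messages $m_1,\ldots,m_r$ with a fixed order of speakers. Each message is a smooth function of the speaker's input and the earlier messages. These functions need only be defined near the points where they are evaluated.

**Lemma 7.** Let $S(\theta)$ and $T(\eta)$ be smooth maps into $\mathbb S_w$ with surjective derivatives. Suppose that $S+T$ is always invertible, and let $c\ne0$. If $c^T(S+T)^{-1}c$ is a smooth function of $\eta$ and the $r$ messages of a smooth protocol, then $r\ge w^2/8$.

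*Proof.* Let $P_t$ be the common kernel of the partial derivatives in $\theta$ of Alice's message functions up to time $t$, with the earlier messages held fixed. Define $Q_t$ in the same way for Bob.

By induction on $t$, $P_t$ is the kernel of the derivative of $\theta\mapsto(m_1,\ldots,m_t)$. Likewise, $Q_t$ is the kernel of the derivative of $\eta\mapsto(m_1,\ldots,m_t)$. Note that $P_t$ depends only on $\theta$ and the first $t$ messages.

Put $x=(S+T)^{-1}c\ne0$, and define
$$\alpha_t=\dim\{S'[p]\,x:p\in P_t\},\qquad\beta_t=\dim\{T'[q]\,x:q\in Q_t\},$$
where $S'[p]$ and $T'[q]$ are directional derivatives. These numbers, and the dimensions of $P_t$ and $Q_t$, are determined by finitely many ranks of continuous matrix functions. After shrinking the two open sets, we may assume that they are all constant.

Fix an input $(\theta,\eta)$. By the constant rank theorem, the nearby $\eta'$ for which $(\theta,\eta')$ gives the same first $t$ messages form a manifold $N_t$ with tangent space $Q_t$. The space $P_t$ is constant along $N_t$. The derivative of $x$ along $N_t$ is
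$$q\mapsto-(S+T)^{-1}T'[q]\,x,\tag{5}$$
which has rank $\beta_t$.

At the start, $\alpha_0=\beta_0=w$, because $\mathbb S_w\,x=\mathbb R^w$. A message from Alice lowers $\alpha$ by at most one and leaves $\beta$ unchanged. The reverse holds for Bob.

At the end, take $p\in P_r$. All messages have zero derivative in the direction $p$, and hence so does $c^Tx$. This says that $x^TS'[p]x=0$. The identity holds along $N_r$ with the same $p$. Differentiating it by (5) gives
$$(S'[p]x)^T(S+T)^{-1}(T'[q]x)=0,\qquad p\in P_r,\ q\in Q_r.$$
It follows that $\alpha_r+\beta_r\le w$.

Put $s=w/2$. There is therefore a time $t$ with $\min\{\alpha_t,\beta_t\}=s$. The rest of the argument is symmetric in the two parties, so assume that $\alpha_t=s\le\beta_t$. By (5), $x$ takes $s$ linearly independent values $x^1,\ldots,x^s$ on $N_t$.

The space $\mathcal S=\{S'[p]:p\in P_t\}$ is the same at all these points, and it has codimension at most $r$ in $\mathbb S_w$. Each space $\mathcal Sx^i$ has dimension $s$. So the map $X\mapsto(Xx^1,\ldots,Xx^s)$ has rank at most $s^2$ on $\mathcal S$. Its kernel consists of symmetric matrices that vanish on a fixed $s$-dimensional subspace, and so has dimension at most $s(s+1)/2$. Hence
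$$r\ge s(2s+1)-s^2-\frac{s(s+1)}2=\frac{s(s+1)}2\ge\frac{w^2}8.\qquad∎$$

**Remark 1.** The answer can be verified with only $2w$ numbers. Given $x$ and $y$, Alice checks $Sx=y$ and Bob checks $Tx=c-y$. This is why the proof counts dimensions at an intermediate time.

### B. The Networks

Put $h=w^2$, $M=w(w+1)/2$ and $J=h+M$. Start with the grid of nodes $(i,j)$, where $1\le i\le w$ and $|j|\le J$. Let $v=(1,0)$.

To form $G_w$, join $(1,lw+1)$ to $(1,(l+1)w)$ for each $l\ge0$ with $(l+1)w\le J$. Add the mirror images of these edges for $j<0$. The new edges can be drawn above the first row, so $G_w$ is planar and has maximum degree 4. Along the first row, two steps now advance $w$ columns. Hence the diameter is $O(w)$.

To form $G_w'$, add instead a balanced binary tree inside each column. Also add a balanced binary search tree on the first-row nodes with $j>0$, and another on those with $j<0$. The degrees are bounded, and the diameter is $O(\log w)$.

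In both graphs, column 0 separates the left nodes from the right nodes. Let $\gamma$ be the largest number of added edges passing over a gap between consecutive columns. Then $\gamma=1$ for $G_w$, and $\gamma=O(\log w)$ for $G_w'$.

Let $\theta$ consist of the $M$ diagonal entries of $A$ at the nodes $(1,j)$ with $j<-h$. Let $\eta$ consist of those with $j>h$. Index the left nodes by $-$, column 0 by $0$, and the right nodes by $+$. Elimination gives
$$x_v^\star=e_1^T(S+T)^{-1}e_1,\tag{6}$$
where
$$S=A_{00}-A_{0-}A_{--}^{-1}A_{-0},\qquad T=-A_{0+}A_{++}^{-1}A_{+0}.$$

**Lemma 8.** Outside a proper algebraic subset of the symmetric matrices on either graph, the derivatives of $\theta\mapsto S$ and $\eta\mapsto T$ are defined and surjective.

*Proof.* By symmetry, we consider only $S$. Its Jacobian determinant is a rational function of the entries of $A$. It suffices to find one matrix, with zero entries allowed, at which this determinant is defined and nonzero.

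Put $E=-A_{--}^{-1}A_{-0}$. The derivative of $S$ with respect to the diagonal entry at a left node $u$ is $y_uy_u^T$, where $y_u^T$ is row $u$ of $E$.

Choose a symmetric tridiagonal $w\times w$ matrix $D$ with distinct primes on the diagonal and small nonzero entries next to it. Its eigenvalues $\lambda_a$ are positive, and the products $\lambda_a\lambda_b$, $a\le b$, are distinct. Every eigenvector has a nonzero first component, since otherwise the tridiagonal recurrence would make it zero.

Give each column the block $tD$, each horizontal grid edge the entry $-1$, and all remaining entries the value zero. For large $t$, $A_{--}$ is positive definite. Define monic polynomials by $p_{-1}=0$, $p_0=1$ and $p_{l+1}(z)=zp_l(z)-p_{l-1}(z)$. The equations $A_{--}E=-A_{-0}$ show that the block of $E$ in column $-J+l$ is
$$p_l(tD)\,p_J(tD)^{-1}.$$

Consider $u=(1,-J+l)$, for $0\le l<M$. In an orthonormal eigenbasis of $D$, the $(a,b)$ entry of $y_uy_u^T$ is $p_l(t\lambda_a)p_l(t\lambda_b)$ times a nonzero factor independent of $l$.

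Form the $M\times M$ matrix of these products, with rows indexed by $l$ and columns by the pairs $a\le b$. After row $l$ is divided by $t^{2l}$, it tends to the Vandermonde matrix $[(\lambda_a\lambda_b)^l]$ as $t\to\infty$. The limit is nonsingular. So for large $t$, the $M$ derivatives form a basis of $\mathbb S_w$. ∎

We can now prove Theorem 2.

*Proof of Theorem 2.* We show for both graphs that $k\ge w^2/(16\gamma B)$. We may assume that $k\le h$.

We first remove branching. Fix a finite sequence of outcomes of all comparisons and coin tosses. The matrices for which this sequence is possible and gives the correct answer form a semialgebraic set. Countably many such sets cover $\mathcal U$, so one of them contains a nonempty open subset of $\mathcal U$.

Inside this subset, choose an open box that avoids the exceptional set of Lemma 8. Fix all entries other than $\theta$ and $\eta$. On this box, every node executes a fixed sequence of arithmetic operations.

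Give $\theta$ to Alice and $\eta$ to Bob. We claim that after iteration $t\le k$, Alice can know the states of all nodes in the columns $j\le h-t$, and Bob can know those in the columns $j\ge-h+t$. This holds for $t=0$.

In iteration $t+1$, Alice needs the messages sent to the columns $j\le h-t-1$. She can compute those that come from columns $j\le h-t$. Any other such message uses an added edge passing over the gap between columns $h-t$ and $h-t+1$. There are at most $\gamma$ such edges. Their senders lie in columns $j>h-t\ge-h+t$, so Bob knows their states and can supply the messages. Bob's update is symmetric. This proves the claim.

The parties exchange at most $2\gamma Bk$ numbers in a smooth protocol. At the end, Bob knows the state of $v$, and hence the value (6). Lemma 7 gives $2\gamma Bk\ge w^2/8$. ∎

## VI. Examples

### A. Example 1: Loopy Graphs of Bounded Treewidth

Ladders and series-parallel networks have treewidth at most two, although they may have many loops. For bounded degrees, Theorem 1 solves their systems exactly in $\tilde O(d)$ iterations. The finite-time guarantee of [1] thus survives on these graphs, up to logarithmic factors.

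### B. Example 2: A Strip with Shortcuts

The grid underlying $G_w$ has diameter $\Theta(w^2)$, and Theorem 1 solves its systems in $\tilde O(w^2)$ iterations. The added edges reduce the diameter to $O(w)$. By Theorem 2, exact solution still takes $\Omega(w^2)$ iterations.

This remains true for matrices arbitrarily close to the identity, on which the Jacobi method reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. The lower bound concerns exact solution only.

### C. Example 3: A Square Grid

A square grid has $d=\Theta(\sqrt n)$, and mesh-based nested dissection takes $O(\sqrt n)$ steps on it [9]. Corollary 1 shows that other planar graphs, with no more nodes and no larger diameter, need $\Omega(n^{2/3})$ iterations. Thus (1) is a worst case over graphs, and individual graphs can be easier.

## VII. Conclusion

We close with comments on the two new terms in (1) and on what remains open.

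Firstly, the term $d^2$ reflects the difference between a vector and a Schur complement. A planar graph of diameter $d$ can have an interface of order $d$ nodes. The solution on this interface has only order $d$ entries, but finding it can require the exchange of order $d^2$ numbers. On a tree, an interface can be taken to be a single node, and the difference disappears.

Secondly, the exponent $2/3$ arises from the same balance in both proofs. An interface of width $w$ can be served by $w$ parallel paths of average length at most $n/w$, or by one short path carrying $w^2$ numbers. These costs agree at $w=n^{1/3}$.

Finally, the upper bound relies on programs prepared from the topology, and we have not studied rounding errors. It is open whether (1) can be attained by nodes that initially know only their neighbours. Theorem 2 applies to such algorithms as well. The exact exponent for arbitrary bounded-degree graphs, which is at least $2/3$ even at logarithmic diameter, is also open.

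## Appendix: Planar Graphs of Arbitrary Degree

**Lemma 9.** A generalised diagonally dominant system on a planar graph $G$ reduces to one with two unknowns per node, on a planar graph of maximum degree three with $O(n)$ nodes and diameter $O(d\log n)$. The graph $G$ can simulate the new network under C1–C3.

*Proof.* Replace node $i$ by a balanced binary tree with one leaf for each incident edge, in the order given by a plane drawing. Attach each edge to its two leaves. The new graph has the stated properties. Node $i$ simulates its $O(|\mathcal N_i|)$ tree nodes, and each edge of $G$ carries one new edge.

Give each node $u$ in the tree of $i$ two unknowns $y_u,z_u$, with the following equations.

- At the root, $y_u=z_u+b_i/a_{ii}$. At any other node, $y_u$ equals the $y$ of its parent.
- At a leaf joined to a leaf $u'$ of the tree of $j$, $z_u=-(a_{ij}/a_{ii})y_{u'}$. At any other node, $z_u$ is the sum of the $z$ of its children.

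Eliminating the auxiliary unknowns gives $Ax=b$, with $y_u=x_i$ throughout the tree of $i$.

To check dominance, give $y_u$ the weight $(1+\epsilon)^{\operatorname{depth}(u)}\omega_i$. Working upwards from the leaves, give $z_u$ a weight that exceeds by $\epsilon$ the weighted sum of the absolute coefficients on the right of its equation. All rows except the $y$ rows of the roots are then strictly dominant.

As $\epsilon\to0$, the weight of $z$ at the root of $i$ tends to $\sum_{j\ne i}|a_{ij}/a_{ii}|\omega_j<\omega_i$. So the remaining rows are strictly dominant for small $\epsilon$. ∎

## References

[1] Q. Cai, Z. Zhang and M. Fu, "A fast converging distributed solver for linear systems with generalised diagonal dominance," arXiv:1904.12313, 2019.

[2] V. Fanaskov, "Gaussian belief propagation solvers for nonsymmetric systems of linear equations," arXiv:1904.04093, 2019.

[3] Z. Zhang, Q. Cai and M. Fu, "Convergence rate of a message-passing algorithm for solving linear systems," arXiv:2004.06327, 2020.

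[4] T. Yang, J. George, J. Qin, X. Yi and J. Wu, "Distributed least squares solver for network linear equations," arXiv:1810.00156, 2018.

[5] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye, "Minor sparsifiers and the distributed Laplacian paradigm," *Proc. FOCS*, 2021.

[6] I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic and T. Gouleakis, "Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts," arXiv:2109.05151, 2021.

[7] A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[8] R. J. Lipton, D. J. Rose and R. E. Tarjan, "Generalized nested dissection," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[9] P. H. Worley and R. Schreiber, "Nested dissection on a mesh-connected processor array," in *New Computing Environments: Parallel, Vector and Systolic*, SIAM, 1986.

[10] R. Kannan, S. Vempala and A. Vetta, "On clusterings: good, bad and spectral," *J. ACM*, vol. 51, 2004.

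[11] S. C. Eisenstat, M. H. Schultz and A. H. Sherman, "Software for sparse Gaussian elimination with limited core storage," in *Sparse Matrix Proceedings 1978*, SIAM, 1979.

[12] D. Peleg and V. Rubinovich, "A near-tight lower bound on the time complexity of distributed minimum-weight spanning tree construction," *SIAM J. Comput.*, vol. 30, 2000.

[13] A. Das Sarma et al., "Distributed verification and hardness of distributed approximation," *SIAM J. Comput.*, vol. 41, 2012.

[14] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[15] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[16] J. H. Goodnight, "A tutorial on the SWEEP operator," *Amer. Statist.*, vol. 33, 1979.

[17] N. Robertson and P. D. Seymour, "Graph minors. II. Algorithmic aspects of tree-width," *J. Algorithms*, vol. 7, 1986.

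[18] E. D. Demaine and M. Hajiaghayi, "Linearity of grid minors in treewidth with applications through bidimensionality," *Combinatorica*, vol. 28, 2008.

[19] V. Dujmović, L. Esperet, P. Morin, B. Walczak and D. R. Wood, "Clustered 3-colouring graphs of bounded degree," *Combin. Probab. Comput.*, vol. 31, 2022; arXiv:2002.11721.

[20] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[21] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

[22] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*, Morgan Kaufmann, 1992.

[23] M. Andrews, T. Leighton, P. T. Metaxas and L. Zhang, "Automatic methods for hiding latency in parallel and distributed computation," *SIAM J. Comput.*, vol. 29, 1999.

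[24] S. N. Bhatt and F. T. Leighton, "A framework for solving VLSI graph layout problems," *J. Comput. Syst. Sci.*, vol. 28, 1984.
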